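# Tight query–memory tradeoffs for the local clustering coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $\sqrt{\lg m}$, how many queries are needed to estimate the local clustering coefficient of every vertex with $S$ bits of working memory. The graph has $m$ edges and arboricity at most $\alpha$. It is accessed through sorted adjacency lists and pair queries, and each estimate is printed once to a write-only output. Suppose that relative error $\varepsilon\le 1/300$ is required at all vertices whose coefficient is at least $p\le 1/8$, and let

$$D=\min\Big\{\alpha,\ \frac{1}{\varepsilon\sqrt p},\ \sqrt{m/S}\Big\}.$$

If $D$ and $S/\lg m$ exceed an absolute constant, then $\Omega(mD)$ queries are necessary and $\mathcal O(mD\sqrt{\lg m})$ suffice. The lower bound is unconditional, allows randomization and any output order, and also bounds running time. In particular, with polylogarithmic memory, exact computation takes time $m^{3/2}$ up to logarithmic factors, and cubic time in terms of the number of vertices. So does approximating all coefficients within any finite factor. The tradeoff for exact computation also holds for quantum algorithms.

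**Keywords:** clustering coefficient · sampling · range spaces · time–space tradeoffs · lower bounds.

## 1 Introduction

The *local clustering coefficient* of a vertex is the fraction of pairs of its neighbors that are adjacent. Since the work of Watts and Strogatz [24], it has been a standard way of locating the tightly knit parts of a network, and applications usually need its value at every vertex.

Listing all triangles gives the exact values in time $\mathcal O(m^{3/2})$, which is cubic in the number $n$ of vertices when the graph is dense. Sampling is faster, but it makes two concessions. The answers carry a relative error $\varepsilon$, and vertices below a threshold receive no guarantee. The algorithm of de Lima, da Silva and Vignatti [19], which is our starting point, is of this kind.

Are these concessions necessary, and does sampling obtain the best possible speed in return for them? Counting the edges that must be seen cannot settle the question, because such a count never exceeds the size of the input. We answer it for algorithms with bounded memory, which may have to read the same edge many times.

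### 1.1 Related Works

Chiba and Nishizeki (1985) [11] list all triangles in time $\mathcal O(m\alpha)$. Alon, Yuster and Zwick (1997) [5] count triangles faster than $m^{3/2}$ using fast matrix multiplication and polynomial memory. Wedge sampling was developed by Schank and Wagner (2005) [22] and by Seshadhri, Pinar and Kolda (2014) [23].

De Lima, da Silva and Vignatti (2022) [19] associate with each vertex the range of edges inside its neighborhood, and bound the VC-dimension of this range space. Up to logarithmic factors, they estimate the coefficients of all vertices lying in at least $pm$ triangles in time $m+\Delta/(p\varepsilon^2)$, where $\Delta$ is the maximum degree.

Known lower bounds are of several kinds. Query bounds for triangle counting, such as that of Eden et al. (2017) [12], are at most linear in the input size. Work on streaming [18, 8] restricts the order in which the input is read. Pagh and Silvestri (2014) [21] obtain a tight I/O bound for listing triangles, of the same form $m^{3/2}/\sqrt S$ as one of ours. Their lower bound assumes that edges are indivisible and that every triangle is present in memory at some moment. Conditional bounds for triangle listing [17] rest on the 3SUM hypothesis, which Alman and Vassilevska Williams (2026) [4] have refuted. Garg, He and Papakonstantinou (2026) [14] study query–memory tradeoffs for a different problem, correlation clustering.

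Our lower bounds use the method of Borodin and Cook (1982) [9]. Its closest earlier applications concern matrix products. Abrahamson (1991) [3] proves the tradeoff $T=\Omega(n^3/\sqrt S)$ for algebraic matrix multiplication, a problem with $n^2$ exact outputs. For the Boolean product, Abrahamson (1990) [2] proves weaker tradeoffs. Building on Klauck, Špalek and de Wolf (2007) [16], Beame, Kornerup and Whitmeyer (2024) [7] obtain $\Omega(n^3/\sqrt S)$ for the Boolean product when the schedule of outputs does not depend on the input. We know of no earlier unconditional superlinear bound for local clustering with random access to the graph.

### 1.2 Our Results

Our main result (Theorems 2 and 7) is that the query complexity of the problem is

$$m\cdot\min\Big\{\alpha,\ \frac1{\varepsilon\sqrt p},\ \sqrt{m/S}\Big\}$$

up to a factor $\mathcal O(\sqrt{\lg m})$. This holds in the model of Section 2.2 for $0\le\varepsilon\le1/300$ and $0\le p\le1/8$, provided that the minimum and $S/\lg m$ exceed an absolute constant. The three terms correspond to enumeration, wedge sampling, and processing the graph in blocks. In the worst case, no algorithm does substantially better than the best of these three. The first two need only logarithmic memory, and in their regimes the result also determines the running time up to logarithmic factors. In the third regime our upper bound counts queries only.

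We obtain four further results, for the parameter ranges stated in Section 3.

- Some threshold is necessary for a speedup. Merely deciding which vertices lie in a triangle takes $\Omega(m\min\{\alpha,\sqrt{m/S}\})$ queries. The same holds with $\Delta$ in place of $\alpha$, up to logarithmic factors (Theorem 3).
- For the guarantee of [19], the complexity is $\alpha/(p\varepsilon^2)$ up to a logarithmic factor, in a range where this exceeds $m$ and $S\le m/\alpha^2$ (Corollary 3).
- Quantum algorithms obey the same tradeoff for exact computation (Theorem 4). For constant relative error and polylogarithmic memory, they need polynomially fewer queries than classical algorithms (Corollary 4).
- Boolean matrix multiplication takes $\Omega(n^3/\sqrt S)$ queries with no restriction on the schedule of outputs (Theorem 5). To our knowledge this is also new.

The proofs use the range space of [19] for the opposite purpose. We build graphs in which the ranges overlap heavily as a whole, while any $\Theta(S)$ of them are almost disjoint. An algorithm with $S$ bits of memory cannot exploit the overlap, and so it pays separately for each vertex.

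Our hard graphs have more vertices than the algorithm has bits of memory. The bounds therefore do not apply to algorithms that keep a counter for every vertex.

## 2 Preliminaries

Throughout, $c$ denotes a sufficiently small positive absolute constant and $C$ a sufficiently large one. We set $1/0=\infty$.

### 2.1 Graphs and Local Clustering Coefficient

Graphs are simple, with vertex set $[n]=\{1,\dots,n\}$. A graph *has size $m$* if it has at most $m$ edges and at most $2m$ vertices. We write $\delta_v$ for the degree of $v$ and $T_v$ for the number of triangles containing $v$.

The *arboricity* is the least number of forests that cover the edges. It is at most $r$ if the vertices can be ordered so that each has at most $r$ later neighbors. A graph of size $m$ and arboricity at most $\alpha$ satisfies [11]

$$\sum_{\{u,v\}\in E}\min\{\delta_u,\delta_v\}\le 2\alpha m. \tag{1}$$

**Definition 1 (Local clustering coefficient).** *Let $l(v)=T_v/\binom{\delta_v}{2}$ if $\delta_v\ge2$, and $l(v)=0$ otherwise.*

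**Definition 2 (Problems).** *In* $(p,\varepsilon)$-estimation, *we must output a value $\tilde l(v)$ for every vertex, with $|\tilde l(v)-l(v)|\le\varepsilon\, l(v)$ whenever $l(v)\ge p$. In* triangle membership, *we must output for every vertex whether $T_v>0$. On every input, all answers must be correct simultaneously with probability at least $2/3$.*

Exact computation is the case $p=\varepsilon=0$. Approximating every coefficient within any finite factor solves triangle membership.

### 2.2 Queries, Memory and Range Spaces

A *query* returns one of the following: the degree of a vertex, its $i$-th smallest neighbor, whether two vertices are adjacent, or a uniformly random edge.

An algorithm *has memory $S$* if it retains at most $S$ bits from one query to the next. It prints the answer for each vertex once, together with the name of the vertex, in any order. It cannot read what it has printed. Its cost is its worst-case number of queries.

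In the lower bounds, computation between queries is unrestricted. The algorithm also has free access to the parameters, to a clock and to its random string. The bounds therefore apply to the running time of a random access machine with read-only input and $S$ bits of working storage.

**Definition 3 (Range space with probes).** *A* range space *is a finite set $U$ with subsets $\tau_1,\dots,\tau_N$, called* ranges. *Here all ranges have the same size $L$. For an input $x\in\{0,1\}^U$, let $X_i=\sum_{u\in\tau_i}x_u$. The input is read through a fixed family of subsets of $U$, called* probes: *one query reveals $x$ on one probe. Unless stated otherwise, the probes are the single points.*

We use two Chernoff bounds [20]. If $Z$ is a sum of independent indicator variables, then $\Pr[|Z-\mathbb EZ|\ge\varepsilon\,\mathbb EZ]\le2e^{-\varepsilon^2\mathbb EZ/3}$ for $0<\varepsilon<1$, and $\Pr[Z\ge z]\le2^{-z}$ for $z\ge6\,\mathbb EZ$.

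## 3 The Complexity of Estimating the Local Clustering Coefficient

We begin with a lower bound for general range spaces. We then realize suitable range spaces inside graphs, and finally give the matching algorithms.

### 3.1 Range Space Results

**Definition 4 (Spread).** *A range space is* $k$-spread *if, for any $k$ of its ranges and any collection of at most $kL/8$ probes, at least $kL/8$ points belong to one of these ranges and to none of these probes.*

When the probes are single points, it suffices that any $k$ ranges cover at least $kL/4$ points.

**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. If $Y$ is binomial with variance $\sigma^2\ge1/640$, and $J$ is an interval of length at most $\sigma$, then $\Pr[Y\in J]\le1-c_0$.*

*Proof.* Let $Y'$ be an independent copy of $Y$, let $W=Y-Y'$, and let $s=\mathbb EW^2=2\sigma^2$. Since $W$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$, we have $\mathbb EW^4\le s+3s^2$. The Paley–Zygmund inequality gives

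$$\Pr[W^2>\sigma^2]\ge\frac{s^2}{4(s+3s^2)}\ge\frac1{1292}.$$

If both $Y$ and $Y'$ lie in $J$, then $W^2\le\sigma^2$. Hence $\Pr[Y\in J]^2\le1-1/1292$. □

Let the bits of $x$ be independent, each equal to $1$ with probability $\lambda\le1/2$, and put $\mu=\lambda L$. A *claim* is a statement "$X_i\in J$", where $J$ is an interval of length at most $\sqrt\mu/6$.

**Theorem 1.** *There is an absolute constant $K$ such that the following holds. Consider a $k$-spread range space with $K(S+\lg N)\le k\le N/4$, and let $\mu\ge1/20$. Suppose that an algorithm with memory $S$, with probability at least $1/2$ over $x$ and its own randomness, prints claims about at least $N/2$ different ranges and prints no false claim. Then it makes at least $NL/64$ queries.*

*Proof.* Fix the random string so that the success probability over $x$ is still at least $1/2$. Let $h=\lfloor kL/8\rfloor\ge kL/16$.

First consider a decision tree of depth at most $h$. Take a leaf whose path prints claims about at least $k$ different ranges, and select claims about $k$ different ranges $\tau_{i_1},\dots,\tau_{i_k}$. Let $Q$ be the union of the probes on the path. Conditioned on reaching the leaf, the bits outside $Q$ are independent and have their original distribution. Put

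$$F_r=\tau_{i_r}\setminus(Q\cup\tau_{i_1}\cup\dots\cup\tau_{i_{r-1}}).$$

These sets are disjoint, each has size at most $L$, and their sizes sum to at least $kL/8$. So at least $k/16$ of them have size at least $L/16$.

Reveal $x$ on $F_1,F_2,\dots$ in this order. At step $r$, the value $X_{i_r}$ is a known number plus a binomial variable with $|F_r|$ trials. If $|F_r|\ge L/16$, the variance of that variable is at least $\mu/32\ge1/640$, and its standard deviation exceeds $\sqrt\mu/6$. By Lemma 1, the $r$-th claim is then true with conditional probability at most $1-c_0$. Averaging over the leaves,

$$\Pr[\text{the tree prints claims about at least $k$ ranges, all true}]\le(1-c_0)^{k/16}. \tag{2}$$

Now suppose that the algorithm makes fewer than $NL/64$ queries, and cut its run into stages of $h$ queries. There are at most $N/(4k)+1\le N/(2k)$ stages. In a successful run, some stage therefore prints claims about at least $k$ different ranges, all true.

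The index of a stage and the memory contents at its start determine a decision tree of depth at most $h$. There are at most $N2^S$ such trees. By (2) and the union bound, the success probability is at most $N2^S(1-c_0)^{k/16}$. This is less than $1/2$ when $K$ is large enough, a contradiction. □

**Corollary 1.** *Let the range space and $k$ be as in Theorem 1, and let $\lambda=1/(20L)$. An algorithm with memory $S$ that decides for all $i$ whether $X_i=0$, with success probability at least $3/5$, makes at least $NL/64$ queries.*

*Proof.* Treat each answer "$X_i=0$" as a claim and discard the other answers. Each $X_i$ is positive with probability at most $1/20$. By Markov's inequality, more than half of them are positive with probability at most $1/10$. Theorem 1 applies, since $3/5-1/10=1/2$. □

Our spread range spaces come from the usual random construction of expanders (see [15]). Let $\kappa=2^{-49}$.

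**Lemma 2.** *For $16\le d\le N$ there are disjoint blocks $I_1,\dots,I_d\subseteq[N]$ and sets $R_1,\dots,R_N$, each consisting of one element from every block, such that:*

*(i) any $z\le\kappa N/d$ of the sets cover at least $7zd/8$ elements, and cover at least $3zd/4$ elements exactly once;*

*(ii) every element lies in at most $12d+2\lg N$ of the sets.*

*Proof.* Take blocks of size $s=\lfloor N/d\rfloor\ge N/(2d)$, and make all choices uniformly and independently.

Fix $z$ sets and let $y=z/s\le2^{-48}$. Each of their $zd$ choices repeats an earlier one with conditional probability at most $y$. So there are more than $zd/8$ repeats with probability at most $2^{zd}y^{zd/8}$. There are at most $(eN/z)^z\le(6d/y)^z$ ways to select the sets. Since $d/8-1\ge d/16$, the failure probability for this value of $z$ is at most

$$\big(6d\,2^d\,y^{d/8-1}\big)^z\le\big(6d\,4^{-d}\big)^z\le4^{-z}.$$

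The sum over $z\ge1$ is at most $1/3$. If $z$ sets cover $u$ elements, they cover at least $2u-zd$ elements exactly once. This gives (i).

The number of sets containing a given element has mean at most $2d$. By the second Chernoff bound, (ii) fails with probability at most $1/N$. □

### 3.2 Lower Bounds

Except in Theorem 5, we put $k=\lceil K(S+\lg N)\rceil$ and choose $N$ and $d$ so that

$$d\ge16\qquad\text{and}\qquad kd\le\kappa N. \tag{3}$$

In particular $k\le N/4$, and Lemma 2(i) applies to any collection of at most $k$ sets.

**The graphs $G(x)$.** Take integers $q,w\ge1$ and $0\le g\le\binom{qw}{2}$. Let $U=[N]\times[q]$ and $\tau_i=R_i\times[q]$, so that $L=dq$. By Lemma 2, this range space is $k$-spread.

For $x\in\{0,1\}^U$, the graph $G(x)$ has the following vertices, numbered in this order:

- vertices $v_1,\dots,v_N$;
- a pair $b_a,b'_a$ for each $a\in[N]$;
- a pair $c_{j,r},c'_{j,r}$ for each $j\in[q]$ and $r\in[w]$.

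The two members of each pair receive consecutive numbers. Join $v_i$ to $b_a$ for every $a\in R_i$, and to every $c_{j,r}$. Place $g$ fixed edges among the vertices $c_{j,r}$. Finally, for all $a,j,r$, add the two edges

$$b_ac_{j,r},\ \ b'_ac'_{j,r}\quad\text{if }x_{a,j}=1,\qquad\qquad b_ac'_{j,r},\ \ b'_ac_{j,r}\quad\text{if }x_{a,j}=0.$$

Degree-preserving switches of this kind are standard in query lower bounds; see, for example, [13].

*Claim.* The graph $G(x)$ has $3N+2qw$ vertices, $N(d+3qw)+g$ edges, and arboricity at most $d+qw$. Moreover,

$$\delta_{v_i}=d+qw,\qquad T_{v_i}=g+wX_i,$$

and each query to $G(x)$ can be answered by reading at most one bit of $x$.

*Proof.* The counts follow from the construction, and every vertex has at most $d+qw$ later neighbors. The edges inside the neighborhood of $v_i$ are the $g$ fixed edges and the edges $b_ac_{j,r}$ with $a\in R_i$ and $x_{a,j}=1$.

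A switch only decides which of two consecutively numbered vertices occupies a given position of a sorted list. Thus degrees are constant, and each neighbor query or pair query depends on at most one bit. To sample an edge, choose uniformly among the fixed edges and the two edge positions of each switch, and read the corresponding bit if there is one. □

When $qw\le d$, the graph has at most $5N$ vertices, at most $5Nd$ edges and arboricity at most $2d$.

**Lemma 3.** *Assume (3), $qw\ge3$, $w\le g\le (qw)^2/3$, $qw\le d$, and $(300\varepsilon)^2g\le w$. Suppose that an algorithm with memory $S$, on every graph $G(x)$, estimates all $l(v_i)$ within relative error $\varepsilon$ with probability at least $2/3$. Then it makes at least $Ndq/64$ queries.*

*Proof.* Put $\mu=g/w\ge1$. Then $\lambda=g/(dqw)\le1/3$ and $\varepsilon\sqrt\mu\le1/300$. The degree of $v_i$ is fixed, so an estimate of $l(v_i)$ gives an estimate $y_i$ of $T_{v_i}$ with the same relative error.

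Whenever $0\le y_i\le22g$, print the statement

$$\frac{y_i}{1+\varepsilon}\le g+wX_i\le\frac{y_i}{1-\varepsilon}.$$

It confines $X_i$ to an interval of length at most $44\varepsilon\mu/(1-\varepsilon^2)\le45\varepsilon\mu\le\sqrt\mu/6$, so it is a claim. If the algorithm succeeds, all these claims are true. In that case a claim is printed for every $i$ with $X_i\le20\mu$, since then $T_{v_i}\le21g$.

By two applications of Markov's inequality, with probability at least $9/10$ at least half of the indices satisfy $X_i\le20\mu$. As $2/3-1/10>1/2$, the result follows from Theorem 1. □

**Theorem 2.** *Let $0\le\varepsilon\le1/300$, $0\le p\le1/8$ and $S\ge\lg m$, and suppose that*

$$D=\min\{\alpha,\ 1/(\varepsilon\sqrt p),\ \sqrt{m/S}\}\ge C.$$

*Then $(p,\varepsilon)$-estimation with memory $S$, on graphs of size $m$ and arboricity at most $\alpha$, requires $\Omega(mD)$ queries.*

*Proof.* Put $d=\lfloor cD\rfloor\ge16$ and $N=\lfloor m/(5d)\rfloor\ge m/(10d)$. We have $k\le3KS$ and $Sd^2\le c^2m$, so (3) holds. Take

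$$q=d,\qquad w=1,\qquad g=\max\{1,\lceil2pd^2\rceil\}.$$

The graphs $G(x)$ have size $m$ and arboricity at most $2d\le\alpha$. Also $l(v_i)\ge g/\binom{2d}2\ge p$, so the algorithm must estimate every $l(v_i)$.

We check the remaining hypotheses of Lemma 3. First, $g\le d^2/4+1\le d^2/3$. If $g=1$, then $(300\varepsilon)^2g\le1$ by the assumption on $\varepsilon$. Otherwise $g\le4pd^2$, and $(300\varepsilon)^2g\le(600\,\varepsilon\sqrt p\,d)^2\le1$ for $c\le1/600$. The lemma gives $Nd^2/64=\Omega(mD)$ queries. □

**Corollary 2.** *Let $0<\varepsilon\le c$ and $\lg n\le S\le c\,\varepsilon n$. Estimating all coefficients within additive error $\varepsilon$, with memory $S$, on graphs with at most $n$ vertices requires $\Omega(n/\varepsilon^2)$ queries. This holds even for graphs with $\mathcal O(n/\varepsilon)$ edges.*

*Proof.* Such an algorithm solves $(1/8,8\varepsilon)$-estimation. Repeat the proof of Theorem 2 with $N=\lfloor n/5\rfloor$ and $d=\lfloor1/(4800\varepsilon)\rfloor$, which satisfy (3). □

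Next we show that removing the threshold costs as much as exact computation, however large the permitted approximation factor.

**Theorem 3.** *Triangle membership with memory $S$ requires:*

*(a) $\Omega(mD)$ queries on graphs of size $m$ and arboricity at most $\alpha$, if $S\ge\lg m$ and $D=\min\{\alpha,\sqrt{m/S}\}\ge C$;*

*(b) $\Omega(n^3/S)$ queries on graphs with at most $n$ vertices, if $\lg n\le S\le cn$;*

*(c) $\Omega(mD/\lg^2m)$ queries on graphs of size $m$ and maximum degree at most $\Delta$, if $S\ge\lg m$ and $D=\min\{\Delta,\sqrt{m/S}\}\ge C\lg m$.*

*Proof.* With $g=0$ and $w=1$ we have $T_{v_i}=X_i$, so Corollary 1 gives $Ndq/64$ queries. For (a), choose $N,d,q$ as in Theorem 2. For (b), take $N=q=\lfloor n/5\rfloor$ and $d=\lfloor\kappa N/k\rfloor$.

Part (c) needs a different construction, because the vertices $c_{j,r}$ have large degree.

*The range space.* Let $\tau_i=R_i\times R_i$ and $U=\bigcup_i\tau_i$, so that $L=d^2$. The probes are the intersections of $U$ with the sets $\{a\}\times I_j$ and $I_j\times\{a\}$.

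Given $k$ ranges, let $P_i\subseteq R_i$ consist of the elements that lie in none of the other chosen sets. The sets $P_i\times P_i$ are disjoint. By Lemma 2(i) and convexity, they contain at least $9kd^2/16$ points in total. A probe contains at most one of these points, because $a$ determines $i$, and $R_i$ meets $I_j$ once. Hence the range space is $k$-spread.

Let $\lambda=1/(20d^2)$ and $\ell=\lceil4\lg N\rceil$. By Lemma 2(ii), each probe has at most $12d+2\lg N$ points, so its expected number of ones is at most $\ell/6$. There are at most $2N^2$ probes. With probability at least $1-2/N^2\ge19/20$, none of them contains more than $\ell$ ones. Call such an input $x$ *good*.

*The graph.* For a good $x$, take vertices $v_1,\dots,v_N$, and vertices $b_a,c_a$ for each element $a$ of a block. Join $v_i$ to $b_a$ and $c_a$ for all $a\in R_i$. Join $b_a$ to $c_{a'}$ if $(a,a')\in U$ and $x_{a,a'}=1$.

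We now pad the adjacency lists. The *slot* $(b_a,j)$ corresponds to the probe $\{a\}\times I_j$, and the slot $(c_a,j)$ to the probe $I_j\times\{a\}$. Give each slot $\ell$ new padding vertices. If its probe has $r$ ones, join the first $\ell-r$ of these vertices to the owner of the slot. Each padding vertex of a slot $(c_a,j)$ also has a private partner vertex, to which it is joined exactly when it is not joined to $c_a$. The padding creates no triangles, so $T_{v_i}=X_i$.

Number the vertices $v_i$ first. Then, for $j=1,\dots,d$, number the vertices $b_a$ with $a\in I_j$, followed by the padding vertices of all slots $(c_{a'},j)$. Repeat with $b$ and $c$ exchanged, and put the partners last. The list of $b_a$ or $c_a$ now consists of a fixed prefix followed by exactly $\ell$ entries for each $j$. Hence one probe answers any degree, neighbor or pair query.

One probe also suffices to sample an edge. Assign to a slot $(b_a,j)$ its $\ell$ edges at $b_a$, and to a slot $(c_a,j)$ the $\ell$ edges at its padding vertices. This partitions the edges not incident to any $v_i$ into groups of size $\ell$, each determined by one probe.

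*The bound.* Simulate the algorithm on this graph, and halt if a probe shows more than $\ell$ ones. The simulation decides whether $X_i=0$ for all $i$ with probability at least $\frac23\cdot\frac{19}{20}>\frac35$. By Corollary 1, it makes at least $Nd^2/64$ queries.

The graph has size $\mathcal O(Nd\lg N)$ and maximum degree $\mathcal O(d\lg N)$. Take $d=\lfloor cD/\lg m\rfloor$ and $N=\lfloor cm/(d\lg m)\rfloor$. Then (3) and the bounds on size and degree hold, and $Nd^2=\Omega(mD/\lg^2m)$. □

A *quantum algorithm with memory $S$* has $S$ qubits and makes degree, neighbor and pair queries in superposition. Between queries it may apply any input-independent quantum operation, which may append classical answers to the write-only output.

The next proof combines Lemma 2 with the polynomial method [6]. It also replaces the memory by a maximally mixed state, a device from [1, 16].

**Theorem 4.** *Let $S\ge\lg m$ and $D=\min\{\alpha,\sqrt{m/S}\}\ge C$. A quantum algorithm with memory $S$ that computes all coefficients exactly, on graphs of size $m$ and arboricity at most $\alpha$, makes $\Omega(mD)$ queries.*

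*Proof.* Use the graphs of Theorem 3(a), with $x$ uniformly random. A correct value of $l(v_i)$ determines the parity of $X_i$. Cut the run into stages of $h=\lfloor kL/16\rfloor$ queries.

First run one stage from the maximally mixed state. By the Claim, the matrix entries of a query have degree at most one in $x$. So the probability $f_o(x)$ that the stage prints a given string $o$ is a nonnegative polynomial of degree at most $2h$, and $\sum_of_o=1$.

Suppose that $o$ gives values for at least $k$ of the vertices $v_i$, and fix a set $M$ of $k$ of their indices. For $Z\subseteq M$, put $\chi_Z(x)=(-1)^{\sum_{i\in Z}X_i}$. The indicator that the $k$ implied parities are correct has the form $2^{-k}\sum_{Z\subseteq M}\pm\chi_Z$.

By Lemma 2(i), $\chi_Z$ is a character of degree at least $3|Z|L/4$. Thus $\mathbb E[f_o\chi_Z]=0$ when $|Z|>k/4$. For the remaining sets $Z$, nonnegativity gives $|\mathbb E[f_o\chi_Z]|\le\mathbb Ef_o$. Summing over $o$, the stage prints values for at least $k$ of the $v_i$, all correct, with probability at most

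$$2^{-k}\sum_{z\le k/4}\binom kz\le e^{-k/8}.$$

For each $x$, the actual state at the start of the stage, averaged over earlier outputs, is a density matrix on $S$ qubits. In the semidefinite order it is at most $2^S$ times the maximally mixed state. The actual probability is therefore at most $2^Se^{-k/8}$.

An algorithm with fewer than $NL/128$ queries has at most $N/k$ stages, so a successful run prints at least $k$ of the values $l(v_i)$ in one stage. Its success probability is at most $N2^Se^{-k/8}$, which is less than $2/3$ since $K$ is large. Finally, $NL=Nd^2=\Omega(mD)$. □

Deciding triangle membership for edges instead of vertices leads to the Boolean matrix product. To treat it, we hide bits in both factors. Then no choice of $k$ outputs is cheap, whether they share rows or columns.

**Theorem 5.** *Let $\lg n\le S\le cn^2$. A randomized algorithm with memory $S$ that prints the Boolean product of two $n\times n$ matrices, in any order and with success probability at least $2/3$, reads $\Omega(n^3/\sqrt S)$ entries.*

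*Proof.* Let $N=\lfloor n/2\rfloor$, $k=\lceil K(S+2\lg N)\rceil\le N^2/4$, $r=\lceil\sqrt k\rceil$ and $d=\lfloor\kappa N/r\rfloor\ge16$. Let $M$ be the $N\times N$ matrix whose $i$-th row is the indicator vector of $R_i$. For unknown $N\times N$ matrices $A$ and $B$, the entry $(i,j)$ of the product

$$\begin{pmatrix}A&M\end{pmatrix}\begin{pmatrix}M^{\mathsf T}\\ B^{\mathsf T}\end{pmatrix}
\qquad\text{is}\qquad\bigvee_{a\in R_j}A_{ia}\ \vee\ \bigvee_{a\in R_i}B_{ja}.$$

These formulas define $N^2$ ranges of size $L=2d$ on the entries of $A$ and $B$.

Choose any $k$ positions $(i,j)$, and call a row *full* if it contains more than $r$ of them. There are fewer than $r$ full rows. For a row $i$ that is not full, apply Lemma 2(i) to the sets $R_j$ of its chosen positions, inside row $i$ of $A$. Each column $j$ has fewer than $r$ chosen positions in full rows. Apply the lemma to their sets $R_i$, inside row $j$ of $B$.

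Every chosen position is counted once, so the ranges cover at least $7kd/8\ge kL/4$ entries. The range space is therefore $k$-spread. After padding the two factors with zeros, Corollary 1 gives $2dN^2/64=\Omega(n^3/\sqrt S)$ queries. □

Multiplication in square blocks of side $\Theta(\sqrt S)$ matches this bound for $S\ge C\lg n$.

### 3.3 Algorithm

For adjacent vertices $v$ and $a$, let $t(v,a)$ be their number of common neighbors. Then $2T_v=\sum_a t(v,a)$, where $a$ runs over the neighbors of $v$. The procedure Scan computes $t(v,a)$ by going through the shorter of the two lists and making a pair query for each entry. It uses $\mathcal O(\min\{\delta_v,\delta_a\})$ queries and $\mathcal O(\lg m)$ bits.

To make use of more memory we work in blocks, as in external-memory triangle listing [21]. Here the input cannot be rearranged and partial counts cannot be written out, so our blocks are intervals of consecutive vertices.

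Let $1\le s\le m$ be an integer and $\theta=\lceil\sqrt{m/s}\rceil$. A vertex is *heavy* if its degree exceeds $\theta$, and *light* otherwise. Write $\mathrm{vol}(I)=\sum_{v\in I}\delta_v$. Partition $[n]$ from left to right into intervals, each as long as possible subject to being a single vertex or having volume at most $s\theta$. The partition is recomputed from the degrees whenever it is traversed.

**Algorithm 1:** blockClustering($G,s$)

```
for each interval I do
    for each light v in I do
        compute l(v) with Scan and print it
    store the heavy vertices of I
    for each heavy v in I do
        Z[v] ← sum of t(v,a) over light neighbors a, computed with Scan
    for each interval J do
        store the heavy vertices of J
        for each batch of s adjacent pairs (v,a), v heavy in I, a heavy in J
                (the last batch may be smaller) do
            merge the sorted lists of the heavy vertices of I and J
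            for each vertex b met in the merge and each (v,a) in the batch do
                if b is in the lists of both v and a then Z[v] ← Z[v] + 1
    for each heavy v in I do
        print l(v) = Z[v] / (δ_v (δ_v − 1))
```

**Theorem 6.** *On a graph of size $m$, Algorithm 1 prints all coefficients exactly, using $\mathcal O(s\lg m)$ bits and $\mathcal O(m^{3/2}/\sqrt s)$ queries.*

*Proof.* Each ordered pair of adjacent heavy vertices $(v,a)$ belongs to one batch, whose merge adds $t(v,a)$ to $Z[v]$. So $Z[v]=2T_v$ when $v$ is printed.

An interval contains at most $s$ heavy vertices. The algorithm stores the heavy vertices of two intervals, one batch, and a constant number of counters and pointers for each stored vertex. This gives the memory bound.

Any two consecutive intervals have total volume more than $s\theta$. Since $2m\le2s\theta^2$, there are at most $4\theta+1$ intervals, and all traversals of the partition cost $\mathcal O(m\theta)$ queries. Every call to Scan involves a light vertex, so these calls also cost $\mathcal O(m\theta)$. The batches for $(I,J)$ are produced by one pass over the lists of the heavy vertices of $I$, which again costs $\mathcal O(m\theta)$ in total.

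It remains to bound the cost of the merges. Let $\beta(I,J)=\beta(J,I)$ be the number of batches for $(I,J)$. If $I$ is a single vertex, then $\beta(I,J)\le1$. Otherwise $I$ contributes at most $s\theta$ pairs in all. In both cases $\sum_J\beta(I,J)\le5\theta+1$. Up to a constant factor, the merges therefore cost

$$\sum_{I,J}\beta(I,J)\big(\mathrm{vol}(I)+\mathrm{vol}(J)\big)\le2(5\theta+1)\sum_I\mathrm{vol}(I)=\mathcal O(m\theta).\qquad\square$$

**Theorem 7.** *Let $0\le\varepsilon,p<1$, $\alpha\ge1$ and $C\lg m\le S\le m$. On graphs of size $m$ and arboricity at most $\alpha$, $(p,\varepsilon)$-estimation can be solved with memory $S$ and*

$$\mathcal O\Big(m\cdot\min\Big\{\alpha,\ \frac{\sqrt{\lg m}}{\varepsilon\sqrt p},\ \sqrt{\frac{m\lg m}{S}}\Big\}\Big)$$

*queries. Hence Theorem 2 is tight up to a factor $\mathcal O(\sqrt{\lg m})$.*

*Proof.* For the first term, process the vertices one at a time with Scan and apply (1). For the third, run Algorithm 1 with $s=\Theta(S/\lg m)$.

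For the second term we use wedge sampling [22, 23]. Let $r=\lceil3\ln(12m)/(p\varepsilon^2)\rceil$. If $\binom{\delta_v}2\le r$, test all pairs of neighbors of $v$. Otherwise test $r$ independent uniform pairs and print the fraction that are adjacent. If $l(v)\ge p$, the estimate fails with probability at most $2e^{-\varepsilon^2pr/3}\le1/(6m)$, so the total failure probability is at most $1/3$. The number of queries is

$$\mathcal O\Big(m+\sum_v\min\{\delta_v^2,r\}\Big)=\mathcal O\Big(m+\sqrt r\sum_v\delta_v\Big)=\mathcal O(m\sqrt r).\qquad\square$$

The first two algorithms use $\mathcal O(\lg m)$ bits. Their running time exceeds their number of queries by at most a logarithmic factor, since a pair query is a binary search.

We now return to the guarantee of [19], whose threshold is a number $t=pm$ of triangles.

**Corollary 3.** *Let $S\ge C\lg m$, $C\le\alpha\le\sqrt{m/S}$ and $0<\varepsilon\le1/300$. Let $t\ge1$ be an integer with $t\le c\alpha^2$ and $\varepsilon^2t\le c\alpha$. Consider estimating $l(v)$ within relative error $\varepsilon$ for all $v$ with $T_v\ge t$, on graphs of size $m$ and arboricity at most $\alpha$. With memory $S$, its query complexity is $m\alpha/(1+\varepsilon^2t)$ up to a factor $\mathcal O(\lg m)$. For $t=pm\ge1/\varepsilon^2$, this quantity is $\Theta(\alpha/(p\varepsilon^2))$.*

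*Proof.* For the lower bound, choose $d=\Theta(\alpha)$ and $N$ as in Theorem 2. Put $g=t$, $w=\lceil(300\varepsilon)^2t\rceil\le t$ and $q=\lfloor d/w\rfloor$. If the constant in the assumptions on $t$ is small enough, then $w\le d$, so $d/2\le qw\le d$, and $t\le(qw)^2/3$. Every $v_i$ lies in at least $t$ triangles. Lemma 3 gives $Ndq/64=\Omega(m\alpha/w)$ queries.

For the upper bound, process the vertices one at a time with Scan, but inspect each list entry independently with probability $\rho=\min\{1,3\ln(24m)/(\varepsilon^2t)\}$. The number of successful tests at $v$ is binomial with mean $2\rho T_v$. By the Chernoff bound, dividing by $2\rho$ gives all required estimates with probability at least $5/6$. By (1), the expected number of queries is $\mathcal O(m+\rho\, m\alpha)$. Stop the algorithm if it exceeds six times this bound. □

**Corollary 4.** *Fix $0<\varepsilon<1$. On graphs of size $m$, a quantum algorithm solves $(0,\varepsilon)$-estimation with $\mathcal O(m\lg m)$ queries and memory $\mathcal O(\lg^2m)$. Every classical algorithm with polylogarithmic memory needs $m^{3/2}/\lg^{\mathcal O(1)}m$ queries.*

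*Proof.* The classical bound is Theorem 3(a) with $\alpha=m$. Quantum counting [10] estimates the number of marked items among $W$ items within relative error $\varepsilon$, with probability at least $2/3$, using $\mathcal O(\sqrt W/\varepsilon)$ queries and $\mathcal O(\lg(W/\varepsilon))$ qubits. It returns $0$ if no item is marked. Apply it to the $\binom{\delta_v}2$ pairs of neighbors of each vertex in turn, and print the coefficient given by the median of $\mathcal O(\lg m)$ runs. □

## 4 Conclusion

For small $\varepsilon$ and $p$, we have determined the worst-case query complexity of estimating all local clustering coefficients up to a factor $\sqrt{\lg m}$, as a function of the number of edges, the arboricity, the accuracy, the threshold and the memory. Enumeration, sampling and blocking are each optimal in their own regime. In this model, classical approximation is substantially cheaper than exact computation only if vertices with small coefficients are exempted.

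Two questions remain open. In terms of $n$ alone, exact computation takes between about $n^3/S$ and $n^3/\sqrt S$ queries, and we do not know which is right. We also have no superlinear bound for algorithms that can store a counter for every vertex. The union bound in Theorem 1 gives nothing in that case.
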